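\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{ran}

\title{Exact Convergence Rates for Infinite-Width Shallow ReLU Networks with Degenerate Dual Certificates}
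\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how fast total variation (TV)-regularized shallow ReLU networks approach the set of minimal-norm interpolants of a fixed data set as the regularization parameter $\lambda$ vanishes. Del Grande, Brune and Carioni proved a linear rate under a localization condition on the dual certificate, for neurons that lie in the interior of their activation regions and satisfy a rank condition. We show that localization alone gives a linear rate in the flat norm, and that without it the possible rates form a discrete sequence. For arbitrary inputs and nonzero labels that can be interpolated, the noiseless error has exact order $\lambda^{\theta_k}$, where $\theta_k=2^k/(2^{k+1}-1)\in\{1,\frac23,\frac47,\frac8{15},\dots\}$ and the integer $k$ is read off the minimal-norm certificate. If the limit has $N$ interior neurons satisfying the rank condition, with $n$ inputs in $\R^d$, then $k\le n-Nd$. We construct data with $k=n-Nd$ for all $N,d\ge2$ and $n>Nd$. For $N=d=2$ the task is to fit a straight line. Finally, for $d\ge3$, each exponent occurs almost surely on all sufficiently large Gaussian samples, for suitably chosen labels and label noise of size $O(\lambda)$.
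\end{abstract}

\section{Introduction}

A shallow ReLU network of arbitrary width is described by a finite signed measure $\mu$ on the unit sphere, through
\[
F_\mu(x)=\int_{\Sph}\sigma(\ip wx)\,d\mu(w),\qquad \sigma(t)=\max\{t,0\};
\]
see \cite{Bach}. Each Dirac delta in $\mu$ is a neuron, and a bias is obtained by fixing one coordinate of $x$ to be $1$. Given inputs $x^1,\dots,x^n\in\R^d$, write $K\mu=(F_\mu(x^j))_{j=1}^n$. For labels $y\in\R^n$, noise $\zeta\in\R^n$ and $\lambda>0$, training with weight decay amounts to
\begin{equation}\label{eq:soft}
\min_\mu\ \tfrac12|K\mu-y-\zeta|^2+\lambda\|\mu\|_{\rm TV}.
\end{equation}
As $\lambda$ and $\zeta$ vanish, the minimizers $\mu_{\lambda,\zeta}$ approach the solution set $\cS$ of
\begin{equation}\label{eq:hard}
\min_\mu\ \|\mu\|_{\rm TV}\quad\text{subject to}\quad K\mu=y.
\end{equation}
We ask how fast this happens. The error is measured in the flat norm:
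\[
\err(\mu)=\inf_{\mu_0\in\cS}\|\mu-\mu_0\|_\flat,\qquad
\|\mu\|_\flat=\sup\Big\{\int\varphi\,d\mu:\ \|\varphi\|_\infty\le1,\ \operatorname{Lip}\varphi\le1\Big\}.
\]
If $\mu$ is obtained by slightly changing the amplitudes and locations of the neurons of $\mu_0$, then $\|\mu-\mu_0\|_\flat$ is comparable to the sum of these changes. The norm remains meaningful when additional neurons appear.

\subsection{Rates of convergence in the space of measures: state of the art and error bounds}

Linear rates are usually derived from the non-degeneracy of a dual certificate, following Duval and Peyr\'e \cite{DP}. For ReLU networks, the closest result to ours is due to Del Grande, Brune and Carioni \cite[Theorem 4.7]{DBC}. They consider a solution $\mu_0$ of \eqref{eq:hard} with neurons $w^1,\dots,w^N$ under the following conditions.
\begin{itemize}
\item[(LC)] There is a dual certificate $\eta$ for $\mu_0$ with $|\eta|<1$ on $\Sph\setminus\{w^1,\dots,w^N\}$.
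\item[(I)] The neurons are interior: $\ip{w^i}{x^j}\ne0$ for all $i,j$.
\item[(R)] The vectors $K\delta_{w^i}$ and their derivatives in $w^i$ span a space of dimension $Nd$.
\end{itemize}
With (LC) imposed on the minimal-norm certificate, they prove that amplitudes and locations converge at rate $O(\lambda)$ when $|\zeta|\le\alpha\lambda$ and $\alpha$ is small. Linear estimates for orthogonal teachers are studied in \cite{AS}. Differentiability of solutions at a fixed $\lambda$ is obtained in \cite{MP} under constraint qualifications.

A second group of results combines Bregman estimates \cite{BO} with quadratic decay of a certificate, which gives locations to accuracy $O(\sqrt\lambda)$; see \cite{PKP,ZG}. Problem \eqref{eq:soft} is a cone-constrained group Lasso \cite{PE,MP}, and for the usual group Lasso a square-root rate follows from uniqueness alone \cite{FNT}. These are upper bounds. They do not say which exponents between $\frac12$ and $1$ occur.

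Our tools come from facial reduction \cite{BW} and the H\"older error bounds of Wang and Pang \cite{WP} and Sturm \cite{Sturm}. There, each reduction step costs a square root, and systems of the form $h_{j+1}^2\le h_j$ show that this can be necessary. Lemma \ref{lem:dual} adapts that argument. What we add is a matching lower bound on the primal error for every instance, and the realization of such systems by ReLU certificates.

\subsection{Contributions of the paper}

Throughout, $n\ge2$, the inputs are nonzero, and $y$ is a nonzero vector in the range of $K$. The data are fixed and constants may depend on them. Put
\[
\theta_k=\frac{2^k}{2^{k+1}-1}=\frac12+\frac1{2(2^{k+1}-1)},\qquad k=0,1,2,\dots
\]

We first classify the rates. For every data set there is an integer $k\le n-2$, which we call the \emph{depth}, such that all noiseless minimizers satisfy
\[
\err(\mu_{\lambda,0})\asymp\lambda^{\theta_k}\qquad(\lambda\to0).
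\]
If $k\ge1$, the dual certificates converge at the exact rate $\lambda^{1/(2^{k+1}-1)}$, and the minimizers contain spurious neurons on $k$ different scales. The same classification holds along every ray $\zeta=\lambda z$ on which the error is not identically zero (Theorem \ref{thm:exact}). For arbitrary small noise we find the best exponent in a bound by a power of $\lambda+|\zeta|$ (Theorem \ref{thm:uniform}). It equals $1$ under (LC) alone.

Next, we determine what remains of the rate in \cite{DBC} when (LC) is removed. Under (I) and (R) the exponent is at least $\theta_{n-Nd}$. For all $N,d\ge2$ and $n>Nd$ we construct data that satisfy (I) and (R), have a unique minimal-norm interpolant, and converge at exactly this rate without noise (Theorem \ref{thm:extremal}). For $N=d=2$ the inputs are $(t_j,1)$ and the labels are $y^j=t_j$. Thus the error is always $o(\sqrt\lambda)$, but no exponent above $\frac12$ is valid for all data, even for noiseless samples of the identity function on the line.

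Finally, slow rates do not require specially placed inputs. Fix $d\ge3$, $k\ge1$ and $\alpha>0$. Almost surely, every sufficiently large Gaussian sample admits a network with $k+2$ neurons that is the unique minimal-norm interpolant of its labels, and is recovered at the exact rate $\lambda^{\theta_k}$ under a suitable noise with $|\zeta|\le\alpha\lambda$ (Theorem \ref{thm:random}). The network and the noise are chosen after the sample. We make no claim about typical labels.

\section{Notations and preliminaries}

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants do not depend on $\lambda$, on the chosen minimizer, or on the perturbation $h$ introduced below. We set $\R_+=[0,\infty)$.

\subsection{Duality and optimality conditions}

For $v\in\R^d$ and $p\in\R^n$, let
\[
\Phi(v)=(\sigma(\ip v{x^j}))_{j=1}^n,\qquad \eta_p(v)=\ip p{\Phi(v)},\qquad
\cC=\{p:\ |\eta_p|\le1\text{ on }\Sph\}.
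\]
A \emph{contact point} of $p\in\cC$ is a unit vector $w$ with $|\eta_p(w)|=1$, and its \emph{sign} is $\eta_p(w)$. There are finitely many of them \cite{dDB,DBC}. Indeed, $\eta_p$ is linear on each closed region of the arrangement of hyperplanes $(x^j)^\perp$, so by strict convexity of the ball each region contains at most one contact point of each sign.

We say that $p\in\cC$ \emph{certifies} $\mu$, or that $\eta_p$ is a dual certificate for $\mu$, if $\ip p{K\mu}=\|\mu\|_{\rm TV}$. Equivalently, $\mu$ is supported on the contact points of $p$, with their signs. In that case $p$ maximizes $\ip{K\mu}\cdot$ on $\cC$.

The map $p\mapsto\eta_p$ has kernel $(\ran K)^\perp$. Hence $\cC$ is the sum of this subspace and the compact set $\cC\cap\ran K$. The set $\cD$ of maximizers of $\ip y\cdot$ on $\cC$ is therefore nonempty, closed and convex, and $0\notin\cD$.

We use the standard duality statements in \cite[Section 2]{DP} and \cite[Section 2]{DBC}. Minimizers of \eqref{eq:soft} and \eqref{eq:hard} exist, and every element of $\cD$ certifies every element of $\cS$. A measure $\mu$ solves \eqref{eq:soft} if and only if it is certified by some $p\in\cC$ with
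\begin{equation}\label{eq:opt}
K\mu=y+\zeta-\lambda p .
\end{equation}
This $p=p_{\lambda,\zeta}$ is the unique maximizer of $\ip yp-\frac\lambda2|p-\zeta/\lambda|^2$ on $\cC$. For $\lambda=0$ and $\zeta\in\ran K$, we let $\mu_{0,\zeta}$ denote any minimal-norm interpolant of $y+\zeta$. It also has a certificate and satisfies \eqref{eq:opt}.

For $z\in\R^n$, let $p_z$ be the Euclidean projection of $z$ onto $\cD$. In particular, $p_0$ gives the minimal-norm certificate. The next lemma is \cite[Proposition 1]{DP} when $z=0$.

\begin{lemma}\label{lem:limit}
As $\lambda\to0$ we have $p_{\lambda,\lambda z}\to p_z$. Moreover, $p_{\lambda,\lambda z}-p_z\in\ran K$.
\end{lemma}
\begin{proof}
Comparing $p=p_{\lambda,\lambda z}$ with $p_z$ gives
$0\le\ip y{p_z-p}\le\frac\lambda2(|p_z-z|^2-|p-z|^2)$.
Thus $p$ is bounded, and every cluster point lies in $\cD$ and is at least as close to $z$ as $p_z$. Both $p$ and $p_z$ have the same component as $z$ in $(\ran K)^\perp$.
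\end{proof}

If $z\in\cD$, then $p_{\lambda,\lambda z}=z$ and the minimizers of \eqref{eq:soft} are exactly the elements of $\cS$. We therefore consider only $z\notin\cD$.

\subsection{Polyhedral cones}

For a convex cone $G$ let $G^\circ=\{b:\ip bg\le0\ \forall g\in G\}$. If $G$ is polyhedral, then $G^{\circ\circ}=G$, and any $b$ in the relative interior of $G^\circ$ satisfies
\begin{equation}\label{eq:sep}
\ip bg<0\qquad\text{whenever }g\in G\text{ and }-g\notin G.
\end{equation}
We also use Hoffman's bound \cite{Hoffman}: for a fixed feasible system of finitely many linear equations and inequalities, the distance of a point from the solution set is at most a constant times its largest violation.

\section{Contact points and the depth of a dual certificate}

\subsection{Local description of the dual constraint}

Fix $\bar p\in\cC$ and let $E$ be its set of contact points. For $w\in E$ with sign $s_w$, put
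\[
a_w=s_w\Phi(w),\qquad L_w(u)=s_w\Phi'(w;u),\qquad \psi_w(u)=\ip wu-\ip{\bar p}{L_w(u)},
\]
where $\Phi'(w;u)$ is the one-sided derivative in the direction $u\in\R^d$. For small $u$ we have exactly $s_w\Phi(w+u)=a_w+L_w(u)$. Differentiating $s_w\eta_{\bar p}(v)\le|v|$ at $v=w$ gives $\psi_w\ge0$. Define
\[
T_w=\{\psi_w=0\},\qquad \Gamma_w=\cone L_w(T_w),\qquad
\rho_w(h)=\max_{u\in T_w,\ |u|\le1}\ip h{L_w(u)},
\]
where $\cone$ denotes the convex conic hull. Thus $T_w$ contains the directions in which a neuron at $w$ can move at no first-order cost, and $\Gamma_w$ is generated by the resulting changes of its output.

Call a \emph{cell} a set of all $u$ with a given sign vector $(\operatorname{sign}\ip u{x^j})_j\in\{-1,0,1\}^n$. Cells are relatively open convex cones, and $L_w$ and $\psi_w$ are linear on their closures. Since $\psi_w\ge0$, the set $T_w$ is a closed union of cells. Hence $\Gamma_w$ is polyhedral. It contains $\R a_w$, because $\pm w\in T_w$ and $L_w(\pm w)=\pm a_w$. The function $\rho_w$ is nonnegative and Lipschitz, it vanishes on $\Gamma_w^\circ$, and
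\begin{equation}\label{eq:rho}
\ip gh\lesssim\rho_w(h)\qquad\text{for each fixed }g\in\Gamma_w .
\end{equation}
If $w$ is interior, then $\psi_w$ is linear and nonnegative, hence zero, and
\begin{equation}\label{eq:interior}
\Gamma_w=\big\{(\mathbf 1_{\ip w{x^j}>0}\,\ip u{x^j})_{j=1}^n:\ u\in\R^d\big\}.
\end{equation}
Condition (R) says that $\sum_i\Gamma_{w^i}$ has dimension $Nd$.

\begin{lemma}\label{lem:local}
The following statements hold for all sufficiently small $h\in\R^n$.
\begin{itemize}
\item[(i)] $\bar p+h\in\cC$ if and only if $q_w(h):=\ip{a_w}h+\frac12\rho_w(h)^2\le0$ for all $w\in E$.
\item[(ii)] In that case, every contact point of $\bar p+h$ has the form $w+u$ with $w\in E$ and $u\in T_w$. It has sign $s_w$, and
\[
|u|=\rho_w(h),\qquad \ip h{L_w(u)}=\rho_w(h)^2=-2\ip{a_w}h .
\]
If $Q$ is the cell containing $u$, then $|\ip gh|\lesssim\rho_w(h)$ for each fixed $g\in\spn L_w(Q)$.
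\end{itemize}
\end{lemma}
\begin{proof}
Fix a small $r>0$. For small $h$, we have $s_w\eta_{\bar p+h}>0$ on the ball of radius $r$ about $w\in E$, and $|\eta_{\bar p+h}|<1$ on the part of the sphere outside these open balls. For $|u|\le r$, set
\[
\Delta(u)=s_w\eta_{\bar p+h}(w+u)-\tfrac12(1+|w+u|^2)
=\ip{a_w}h+\ip h{L_w(u)}-\tfrac12|u|^2-\psi_w(u).
\]
Hoffman's bound on the closure of each cell gives $\psi_w\ge c\dist(\cdot,T_w)$ with $c>0$. The other terms have Lipschitz constant less than $c$ if $r$ and $h$ are small. Replacing $u\notin T_w$ by a nearest point of the cone $T_w$ does not increase $|u|$, and it strictly increases $\Delta$. On $T_w$ we have
\[
\Delta(u)\le q_w(h)-\tfrac12(|u|-\rho_w(h))^2,
\]
and the value $q_w(h)$ is attained, by the definition of $\rho_w$. Therefore $\max_{|u|\le r}\Delta=q_w(h)$.

If $\bar p+h\in\cC$, then $\Delta\le0$ because $|v|\le\frac12(1+|v|^2)$. Conversely, $\Delta\le0$ gives $s_w\eta_{\bar p+h}\le1$ on the sphere near $w$. This proves (i).

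A contact point $w+u$ satisfies $\Delta(u)=0$. So $u$ is a maximizer and $q_w(h)=0$, which gives $u\in T_w$ and the identities in (ii). Let $L_Q$ be the linear extension of $L_w|_Q$ to $\spn Q$. Since $\psi_w=0$ on $Q$, stationarity within $Q$ yields $\ip h{L_Qu'}=\ip u{u'}$ for all $u'\in\spn Q$. The last claim follows.
\end{proof}

\subsection{The hierarchy of contact points}

Now let $\bar p\in\cD$. Then
\begin{equation}\label{eq:S}
\cS=\Big\{\sum_{w\in E}c_ws_w\delta_w:\ c_w\ge0,\ \sum_{w\in E}c_wa_w=y\Big\}.
\end{equation}

\begin{definition}[Hierarchy at $\bar p$]
Put $A=\cone\{a_w:w\in E\}$, $E_{-1}=\emptyset$ and $G_{-1}=A+\R y$. For $j\ge0$, let
\[
E_j=\{w\in E:\ -a_w\in G_{j-1}\},\qquad G_j=G_{j-1}+\sum_{w\in E_j}\Gamma_w .
\]
\end{definition}

Both sequences increase. Once $E_j=E_{j-1}$ they are stationary, and we denote their limits by $E_\infty$ and $G_\infty$.

The set $E_0$ is the union of the supports of the elements of $\cS$. Indeed, $w\in E_0$ means that $ty\in a_w+A$ for some real $t$. Pairing with $\bar p$ forces $t>0$, so \eqref{eq:S} applies. In particular, $\pm y\in\sum_{w\in E_0}\Gamma_w$, and
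\begin{equation}\label{eq:G}
G_j=A+\sum_{w\in E_j}\Gamma_w\qquad(j\ge0).
\end{equation}
Informally, a neuron belongs to $E_{j+1}$ if its output can be cancelled by adding mass at contact points and moving neurons of $E_j$. By \eqref{eq:sep} we can fix, for $-1\le j\le\infty$, vectors
\begin{equation}\label{eq:b}
b_j\in G_j^\circ\quad\text{with}\quad\ip{b_j}{a_w}\le-1\quad\text{for all }w\in E\setminus E_{j+1},
\end{equation}
taking $b_j=b_\infty$ whenever $G_j=G_\infty$. Every element of $G_j^\circ$ is orthogonal to $y$.

For $\bar p+h\in\cC$ we write
\[
R_{-1}=-\ip yh\ge0,\qquad R_j=\max_{w\in E_j}\rho_w(h)\quad(j\ge0).
\]

\begin{lemma}\label{lem:dual}
Let $\bar p+h\in\cC$ with $h$ sufficiently small.
\begin{itemize}
\item[(i)] For $j\ge-1$ and each fixed $g\in G_j$, we have $\ip gh\lesssim R_j\lesssim R_{-1}^{1/2^{j+1}}$.
\item[(ii)] If $j\ge0$ and $G_j=G_\infty$, then $\dist(\bar p+h,\cD)\lesssim R_j$.
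\end{itemize}
Moreover, $G_\infty$ is the normal cone of $\cD$ at $\bar p$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:local} gives $\ip{a_w}h\le0$ for all $w\in E$. The first inequality in (i) follows directly for $j=-1$, and from \eqref{eq:rho} and \eqref{eq:G} for $j\ge0$. For $w\in E_{j+1}$, apply it to $g=-a_w$ to obtain $\frac12\rho_w(h)^2\le-\ip{a_w}h\lesssim R_j$. Hence $R_{j+1}^2\lesssim R_j$, which proves (i).

For (ii), let $h'$ be the projection of $h$ onto $G_\infty^\circ$, and let $\delta=|h-h'|\le|h|$. Apply (i) to finitely many generators of $G_j$. Hoffman's bound then gives $\delta\lesssim R_j$. Put
\[
h''=h'+B\delta\,b_\infty\in G_\infty^\circ,\qquad B=1+\max_{w\in E}|a_w|.
\]
For $w\in E_\infty$ we have $q_w(h'')=0$. For $w\notin E_\infty$,
\[
q_w(h'')\le q_w(h)+|a_w|\delta-B\delta+O(|h|\delta)\le0 .
\]
So $\bar p+h''\in\cC$. Since $\ip y{h''}=0$, this point lies in $\cD$, and (ii) follows.

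If $\bar p+h\in\cD$ and $h$ is small, then $R_{-1}=0$, so $h\in G_\infty^\circ$ by (i). Thus $G_\infty$ is contained in the normal cone. Conversely, let $h\in G_\infty^\circ$ and $t>0$. By Lemma \ref{lem:local}(i), $\bar p+t'(h+tb_\infty)\in\cD$ for small $t'>0$. Letting $t\to0$, every normal vector pairs nonpositively with $h$, and so belongs to $G_\infty^{\circ\circ}=G_\infty$.
\end{proof}

Since $z-p_z$ is normal to $\cD$ at $p_z$, the following numbers are finite.

\begin{definition}[Depth]
For $z\notin\cD$, form the hierarchy at $p_z$ and set
\[
k(z)=\min\{j\ge0:\ z-p_z\in G_j\}.
\]
\end{definition}

The noiseless problem corresponds to $k(0)$. We write $k^*=\sup_{z\notin\cD}k(z)$.

\begin{proposition}\label{prop:depth}
We always have $k^*\le n-2$. If some $\mu_0\in\cS$ satisfies {\rm(I)} and {\rm(R)}, then $k^*\le n-Nd$. If some $\mu_0\in\cS$ satisfies {\rm(LC)}, then $k^*=0$.
\end{proposition}
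\begin{proof}
Suppose $k=k(z)\ge1$. Then $G_k\ne G_{k-1}$, so $E_0\subsetneq\dots\subsetneq E_k$. Consider the subspaces $\Lambda_j=G_j\cap(-G_j)$. Since $E_j=\{w:a_w\in\Lambda_{j-1}\}$, we obtain
\[
\R y\subseteq\Lambda_{-1}\subsetneq\Lambda_0\subsetneq\dots\subsetneq\Lambda_{k-1}\subsetneq\R^n .
\]
Thus $k\le n-\dim\Lambda_0\le n-2$. Under (I) and (R), $\Lambda_0$ contains $\sum_i\Gamma_{w^i}$, which has dimension $Nd$.

Finally, let $p^*\in\cD$ give the certificate in (LC). For $w\in E\setminus E_0$ we have $\ip{-a_w}{p^*-p_z}=1-s_w\eta_{p^*}(w)>0$. So $-a_w$ is not in the normal cone $G_\infty$. Hence $E_\infty=E_0$ and $k(z)=0$.
\end{proof}

\section{Exact rates of convergence under regularization and label noise}

\subsection{Masses and displacements of the neurons}

Fix $\bar p\in\cD$. Suppose that $\bar p+h\in\cC$ certifies $\mu$, that $h$ is small, and that the residual $\xi=K\mu-y$ has norm at most $1$. By Lemma \ref{lem:local}, the neurons of $\mu$ near $w\in E$ have sign $s_w$ and lie at distance $\rho_w=\rho_w(h)$ from $w$. Let $m_w\ge0$ be their total mass. Summing $s_w\Phi(w+u)=a_w+L_w(u)$ over the neurons gives
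\begin{equation}\label{eq:balance}
y+\xi=\sum_{w\in E}(m_wa_w+\gamma_w),\qquad
\gamma_w\in\Gamma_w,\quad|\gamma_w|\lesssim m_w\rho_w,\quad\ip{\gamma_w}h=m_w\rho_w^2 .
\end{equation}
For $j\ge0$, define
\[
M_j=\sum_{w\in E\setminus E_{j-1}}m_w,\qquad
D_j=\sum_{w\in E\setminus E_{j-1}}m_w\rho_w,\qquad
P_j=\sum_{w\in E_j\setminus E_{j-1}}m_w\rho_w .
\]
Then $P_j\le M_jR_j$ and $M_0=\ip{\bar p+h}{y+\xi}\lesssim1$. The quantity $M_1$ is the mass of the \emph{spurious} neurons, those away from the support of every solution of \eqref{eq:hard}.

\begin{lemma}\label{lem:primal}
For sufficiently small $h$ and every $j\ge0$,
\begin{gather}
M_{j+1}\lesssim|\xi|+P_j,\qquad D_j\lesssim P_j+|h||\xi|,\label{eq:cascade}\\
|\xi|+M_1\lesssim\err(\mu)\lesssim|\xi|+R_0 .\label{eq:err}
\end{gather}
\end{lemma}
\begin{proof}
Pair \eqref{eq:balance} with $b_{j-1}$. The terms $\gamma_w$ with $w\in E_{j-1}$ contribute nonpositively, so \eqref{eq:b} gives $M_{j+1}\lesssim|\xi|+D_j$. Also $D_j\le P_j+C|h|M_{j+1}$, since $\rho_w\lesssim|h|$. For small $h$ these two inequalities imply \eqref{eq:cascade}.

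The measure $\hat\mu=\sum_wm_ws_w\delta_w$ satisfies $\|\mu-\hat\mu\|_\flat\le D_0$ and $|K\hat\mu-y|\lesssim|\xi|+D_0$. Hoffman's bound for \eqref{eq:S} yields $\err(\mu)\lesssim|\xi|+D_0\lesssim|\xi|+R_0$.

Conversely, $|\xi|\lesssim\err(\mu)$ because $\Phi$ is Lipschitz. To bound $M_1$, use a fixed Lipschitz test function equal to $s_w$ near each $w\in E\setminus E_0$ and to $0$ near $E_0$.
\end{proof}

\subsection{Classification of the rates}

\begin{theorem}[Exact rates]\label{thm:exact}
Let $z\notin\cD$, for instance $z=0$. Put $k=k(z)$ and $\varepsilon=\lambda^{1/(2^{k+1}-1)}$. For all sufficiently small $\lambda>0$, every minimizer $\mu=\mu_{\lambda,\lambda z}$ and the dual solution $p=p_{\lambda,\lambda z}$ satisfy
\[
\err(\mu)\asymp\varepsilon^{2^k}=\lambda^{\theta_k},\qquad \|\eta_p-\eta_{p_z}\|_{C(\Sph)}\lesssim\varepsilon .
\]
If $k\ge1$, then the following also hold, with the hierarchy formed at $p_z$.
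\begin{itemize}
\item[(i)] $\|\eta_p-\eta_{p_z}\|_{C(\Sph)}\asymp\varepsilon$.
\item[(ii)] $M_j\asymp\varepsilon^{2^{k+1}-2^{k+1-j}}$ for $1\le j\le k$, and $M_{k+1}\lesssim\lambda$. In particular, $\mu$ has at least $k$ spurious neurons.
\item[(iii)] Among the neurons of $\mu$ near $E_0$, the largest distance from $E_0$ has exact order $\lambda^{\theta_k}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\bar p=p_z$, $h=p-\bar p$ and $\nu=z-\bar p\in G_k\setminus\{0\}$. By Lemma \ref{lem:limit}, $h\to0$ and $\|\eta_p-\eta_{\bar p}\|_{C(\Sph)}\asymp|h|$. By \eqref{eq:opt}, $\xi=\lambda(\nu-h)$, so $|\xi|\asymp\lambda$.

\emph{Step 1: upper bound on the error.}
Since $p$ maximizes $\ip{y+\xi}\cdot$ on $\cC$, we have $\ip{y+\xi}h\ge0$. With Lemma \ref{lem:dual}(i), this gives
\[
R_{-1}+\lambda|h|^2\le\lambda\ip\nu h\lesssim\lambda R_k\lesssim\lambda R_{-1}^{1/2^{k+1}}.
\]
Hence $R_{-1}\lesssim\varepsilon^{2^{k+1}}$, and
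\begin{equation}\label{eq:upper}
R_j\lesssim\varepsilon^{2^{k-j}}\quad(-1\le j\le k),\qquad |h|^2\le\ip\nu h\lesssim\varepsilon .
\end{equation}
Now \eqref{eq:err} gives $\lambda\lesssim\err(\mu)\lesssim\varepsilon^{2^k}$, which determines the error when $k=0$. Iterating \eqref{eq:cascade} also gives
\begin{equation}\label{eq:top}
M_{k+1}\lesssim\lambda+M_0R_0\cdots R_k\lesssim\lambda+\varepsilon^{2^{k+1}-1}\lesssim\lambda .
\end{equation}

\emph{Step 2: lower bounds for $k\ge1$.}
Since $\nu\notin G_{k-1}$, there is $b\in G_{k-1}^\circ$ with $\ip b\nu>0$. Pairing \eqref{eq:balance} with $b$ gives $\lambda\ip b{\nu-h}\lesssim D_k$. By \eqref{eq:cascade} and $h\to0$, we conclude that $\lambda\lesssim P_k\le M_kR_k$.

It follows that $M_j\ge M_k\gtrsim\lambda/\varepsilon$ for $j\le k$. Thus for $j<k$ the term $|\xi|$ in \eqref{eq:cascade} can be absorbed, and $M_{j+1}\lesssim P_j\le M_jR_j$. Consequently,
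\[
\lambda\lesssim M_kR_k\lesssim M_{k-1}R_{k-1}R_k\lesssim\dots\lesssim M_0R_0\cdots R_k\lesssim\lambda .
\]
All these quantities are comparable. In view of \eqref{eq:upper} and $M_0\lesssim1$, this forces
\[
R_j\asymp\varepsilon^{2^{k-j}},\qquad
M_j\asymp\frac\lambda{R_j\cdots R_k}\asymp\varepsilon^{2^{k+1}-2^{k+1-j}}\qquad(0\le j\le k).
\]
This proves (ii). It also gives $\err(\mu)\gtrsim M_1\asymp\varepsilon^{2^k}$ and $|h|\gtrsim R_k\asymp\varepsilon$. The distance in (iii) lies between $P_0/M_0\gtrsim M_1$ and $R_0$, so (iii) holds.

\emph{Step 3: upper bound on the certificate.}
Let $Y$ be the span of the following vectors and sets:
\begin{itemize}
\item $y$ and $\nu$;
\item the vectors $a_w$ with $m_w>0$;
\item the sets $L_w(Q)$, where $w\in E_k$ and the cell $Q$ contains some $u$ for which $w+u$ is a neuron of $\mu$ near $w$.
\end{itemize}
There are finitely many possibilities for this list. Fix a basis of each $\spn L_w(Q)$. By \eqref{eq:upper} and Lemma \ref{lem:local}(ii), all the resulting spanning vectors have inner product $O(\varepsilon)$ with $h$. For the vectors $a_w$ this uses $|\ip{a_w}h|=\frac12\rho_w^2\lesssim|h|^2$. Therefore the projection $h^\perp$ of $h$ onto $Y^\perp$ satisfies $|h-h^\perp|\lesssim\varepsilon$.

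Pair \eqref{eq:balance} with $h^\perp$. Since $\gamma_w\in Y$ for $w\in E_k$, we obtain
\[
\lambda|h^\perp|^2=-\sum_{w\notin E_k}\ip{\gamma_w}{h^\perp}
\le\sum_{w\notin E_k}m_w(C\varepsilon\rho_w-\rho_w^2)\lesssim\varepsilon^2M_{k+1}.
\]
By \eqref{eq:top}, $|h^\perp|\lesssim\varepsilon$, and so $|h|\lesssim\varepsilon$.
\end{proof}

\begin{theorem}[Arbitrary noise]\label{thm:uniform}
There are $C,\delta_0>0$ such that every minimizer satisfies
\[
\err(\mu_{\lambda,\zeta})\le C(\lambda+|\zeta|)^{\theta_{k^*}}\qquad\text{whenever }\lambda\ge0,\ \lambda+|\zeta|\le\delta_0 .
\]
No larger exponent has this property. The exponent is always at least $\theta_{n-2}$. It is at least $\theta_{n-Nd}$ if some $\mu_0\in\cS$ satisfies {\rm(I)} and {\rm(R)}, and it equals $1$ if some $\mu_0\in\cS$ satisfies {\rm(LC)}.
\end{theorem}
\begin{proof}
First, $G_{k^*}=G_\infty$ at every $\bar p\in\cD$. Indeed, a nonzero $\nu\in G_\infty$ is normal to $\cD$ at $\bar p$, so $z=\bar p+\nu$ lies outside $\cD$ and has $p_z=\bar p$.

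Suppose the bound fails. Take a sequence of minimizers $\mu$ with $\delta=\lambda+|\zeta|\to0$ and $\err(\mu)/\delta^{\theta_{k^*}}\to\infty$. Projecting $\zeta$ onto $\ran K$ does not change the minimizers, and we may then take their certificates $p$ in the compact set $\cC\cap\ran K$. By \eqref{eq:opt}, $\xi=K\mu-y$ satisfies $|\xi|\lesssim\delta$. Since $p$ maximizes $\ip{y+\xi}\cdot$ on $\cC$, a subsequence converges to some $\bar p\in\cD$.

Form the hierarchy at $\bar p$, put $h=p-\bar p$, and let $p'$ be the projection of $p$ onto $\cD$. Optimality of $p$ and Lemma \ref{lem:dual} give
\[
R_{-1}=\ip y{p'-p}\le\ip\xi{p-p'}\lesssim\delta\,R_{-1}^{1/2^{k^*+1}}.
\]
Hence $R_0\lesssim R_{-1}^{1/2}\lesssim\delta^{\theta_{k^*}}$, and \eqref{eq:err} gives a contradiction.

Optimality of the exponent follows from Theorem \ref{thm:exact} with $k(z)=k^*$. The last assertions follow from Proposition \ref{prop:depth}.
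\end{proof}

\begin{remark}
In \cite[Proposition 4.5]{DBC}, neurons on the boundary of an activation region are shown to converge under (LC) and further assumptions, without a rate. Theorem \ref{thm:uniform} gives the rate $O(\lambda+|\zeta|)$ for their amplitudes and locations.
\end{remark}

\section{Lower bounds: data with prescribed depth}

It remains to show that large depths occur. As in the non-uniqueness examples of \cite{KMP}, we design the certificate first and obtain the labels from its contact points.

\subsection{Chains of contact points and planar certificates}

\begin{lemma}\label{lem:chain}
Let $k\ge1$. Suppose that the contact set of $\bar p\in\cC$ is the disjoint union of $W\ne\emptyset$ and $\{\omega_1,\dots,\omega_k\}$, and that all the vectors $a_w$ are linearly independent. Assume that
\[
V=\sum_{w\in W}\Gamma_w+\R_+a_{\omega_1}
\]
is a subspace. Assume also that there are $f_1\in V$ and vectors $f_2,\dots,f_{k+1}$, linearly independent modulo $V$, such that
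\begin{equation}\label{eq:chain}
a_{\omega_j}\in V+(0,\infty)f_j,\qquad V+\Gamma_{\omega_j}=V+\R f_j-\R_+f_{j+1}\qquad(1\le j\le k).
\end{equation}
Set $\mu_0=\sum_{w\in W}s_w\delta_w$ and $y=K\mu_0$. Then $\cS=\{\mu_0\}$. Moreover, $z\notin\cD$, $p_z=\bar p$ and $k(z)=k$ whenever
\begin{equation}\label{eq:push}
z-\bar p\in V+\spn\{f_1,\dots,f_k\}-(0,\infty)f_{k+1}.
\end{equation}
\end{lemma}
\begin{proof}
The vector $\bar p$ certifies $\mu_0$, so $\bar p\in\cD$. By \eqref{eq:S} and linear independence, $\cS=\{\mu_0\}$ and $E_0=W$. From \eqref{eq:G} we get $G_0=V+\cone\{f_2,\dots,f_k\}$. Induction using \eqref{eq:chain} gives, for $0\le j<k$,
\[
G_j=V+\spn\{f_1,\dots,f_{j+1}\}+\cone\{f_{j+2},\dots,f_k\},\qquad
E_{j+1}=W\cup\{\omega_1,\dots,\omega_{j+1}\}.
\]
Finally, $G_k=G_{k-1}-\R_+f_{k+1}$. So \eqref{eq:push} says that $z-\bar p\in G_k\setminus G_{k-1}$. By Lemma \ref{lem:dual} this nonzero vector is normal to $\cD$ at $\bar p$, and the claims follow.
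\end{proof}

For scalar inputs, certificates can be drawn as broken lines between two hyperbolas. The weight $\sqrt{1+b^2}$ below is the one appearing in \cite{BF}. Let the inputs be $(t,1)$, with $t$ in a finite set $\mathcal T\subset\R$. For $s=\pm1$, $b\in\R$ and $0<\beta\le1$, put
\[
w(s,b)=\frac{s\,(1,-b)}{\sqrt{1+b^2}},\qquad \phi_\beta(b)=\sqrt{1+b^2}-\beta .
\]

\begin{lemma}\label{lem:planar}
Let $\chi:\R\to\R$ be continuous and piecewise affine, with breakpoints in $\mathcal T$. Suppose that $\chi=\beta$ near $-\infty$, $\chi=-\beta$ near $+\infty$, and $|\chi|\le\phi_\beta$. Set $p_t=\chi'(t+)-\chi'(t-)$. Then $p\in\cC$ and
\begin{equation}\label{eq:planar}
\eta_p(s(1,-b))=\chi(b)+s\beta .
\end{equation}
The contact points of $p$ are the points $w(s,b)$ with $\chi(b)=s\phi_\beta(b)$, and such a point has sign $s$.
\end{lemma}
\begin{proof}
We have $\sum_tp_t=0$. The function $\chi(b)-\frac12\sum_tp_t|t-b|$ is affine and bounded, with opposite limits at $\pm\infty$. It is therefore zero, and $\sum_tp_tt=2\beta$. Formula \eqref{eq:planar} follows from $\sigma(a)=(|a|+a)/2$. Together with $\eta_p(0,\pm1)=0$, it gives the other claims.
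\end{proof}

\subsection{The slowest rate for interior neurons}

\begin{theorem}[Extremal data]\label{thm:extremal}
Let $N,d\ge2$ and $k=n-Nd\ge1$. There are $n$ distinct inputs in $\R^d$, all with second coordinate $1$, and labels for which \eqref{eq:hard} has a unique solution $\mu_0$ with the following properties. It has $N$ neurons, it satisfies {\rm(I)} and {\rm(R)}, and as $\lambda\to0$,
\[
\|\mu_{\lambda,0}-\mu_0\|_\flat\asymp\lambda^{\theta_{n-Nd}},\qquad
\|\eta_{p_{\lambda,0}}-\eta_{p_0}\|_{C(\Sph)}\asymp\lambda^{1/(2^{n-Nd+1}-1)} .
\]
For $N=d=2$, the label of the input $(t,1)$ is $t$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:exact}, it suffices to satisfy the hypotheses of Lemma \ref{lem:chain} with $z=0$, together with (I) and (R). We first take $d=2$.

\emph{Step 1: the inputs.}
Let $\phi=\phi_1$, and let
\[
\ell_c(b)=\frac{1+cb}{\sqrt{1+c^2}}-1
\]
be its tangent at $c$. For $c>0$, both $\ell_c$ and $\ell_c+\phi$ increase strictly on $[0,c]$ from a negative to a positive value. Set $t_1=\sqrt3$, so that $\phi(t_1)=1$. Define $t_{j+1}\in(0,t_j)$ by
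\[
\ell_{t_j}(t_{j+1})=-\phi(t_{j+1})\quad(1\le j<k),\qquad \ell_{t_k}(t_{k+1})=0,\qquad t_{k+2}=t_{k+1}/2 .
\]
The set $\mathcal T=\{t_1,\dots,t_{k+2}\}\cup\{-2,-3,\dots,-2N+1\}$ has $k+2N$ elements.

\emph{Step 2: the certificate.}
Put $s_j=(-1)^j$ and $c_i=-2i-\frac32$. Define
\[
\chi=\begin{cases}
-1&\text{on }[t_1,\infty),\\
s_j\ell_{t_j}&\text{on }[t_{j+1},t_j],\quad1\le j\le k,\\
0&\text{on }[-2,t_{k+1}],\\
s_i\ell_{c_i}&\text{on }[-2i-2,-2i-1],\quad1\le i\le N-2,\\
1&\text{on }(-\infty,-2N+1],
\end{cases}
\]
and interpolate affinely in the remaining gaps. This function is continuous. Read from $\sqrt3$ towards $0$, its graph bounces between $-\phi$ and $\phi$, leaving each curve along a tangent.

By the choice of $t_{j+1}$, we have $|\chi|<\phi$ on $(t_{j+1},t_j)$. On $(-\infty,-2]$ we have $\phi>1$ and $\ell_{c_i}>1$, the latter because $1+2|c_i|>2\sqrt{1+c_i^2}$. The signs $s_i$ alternate. Comparing endpoint values therefore shows that, on each gap, both $\chi$ and $-\chi$ are bounded above by $1$ or by one of the $\ell_{c_i}$. Hence $|\chi|<\phi$ on the gaps. Altogether $|\chi|\le\phi$, with equality exactly at $0$, at the $c_i$, and at $t_1,\dots,t_k$.

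Lemma \ref{lem:planar} gives $\bar p\in\cC$ whose contact points are
\[
W=\{w(1,0),w(-1,0)\}\cup\{w(s_i,c_i):1\le i\le N-2\},\qquad
\omega_j=w(s_j,t_j)\quad(1\le j\le k).
\]
The $N$ points of $W$ are interior. For $N=2$ the labels are $\sigma(t)-\sigma(-t)=t$. The slopes of $\chi$ show that
\begin{equation}\label{eq:signs}
s_j\bar p_{t_j}<0\quad(1\le j\le k),\qquad s_k\bar p_{t_{k+1}}>0,\qquad\bar p_{t_{k+2}}=0 .
\end{equation}

\emph{Step 3: the cones.}
Identify $\R^n$ with the functions on $\mathcal T$, and write $\kappa_c(t)=|t-c|$. A basis is formed by $1$, $t$ and the $\kappa_c$ with $c\in\mathcal T\setminus\{\min\mathcal T,\max\mathcal T\}$. The coefficient of $\kappa_c$ is half the change of slope at $c$ of the piecewise affine interpolant.

By \eqref{eq:interior}, the cones of $w(\pm1,0)$ together contain the affine functions. Modulo these, the cone of $w(s,b)\in W$ is spanned by the $\kappa_c$ for the two points $c\in\mathcal T$ adjacent to $b$. Thus
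\[
\sum_{w\in W}\Gamma_w=\spn\{1,\ t,\ \kappa_{t_{k+2}},\ \kappa_{-2},\dots,\kappa_{-2N+2}\}.
\]
This space has dimension $2N$, which is (R). It contains $a_{\omega_1}=(t-\sqrt3)/2$, so it is the space $V$ of Lemma \ref{lem:chain}. Put $f_j=s_j\kappa_{t_j}$ for $1\le j\le k+1$. Then $f_1$ is affine on $\mathcal T$, and $f_2,\dots,f_{k+1}$ form a basis modulo $V$. The identity
\begin{equation}\label{eq:neuron}
s\,\Phi(w(s,b))=\frac{s\kappa_b+(t-b)}{2\sqrt{1+b^2}}
\end{equation}
gives the first condition in \eqref{eq:chain}.

Near $\omega_j$, the function $s_j\eta_{\bar p}$ is linear on each side of the line $\R\omega_j$. On the side corresponding to $b\le t_j$ it equals $\ip{\omega_j}\cdot$, by \eqref{eq:planar}. On the other side it is different, because $\bar p_{t_j}\ne0$. Therefore
\[
T_{\omega_j}=\R\omega_j+\R_+w(s_j,t_{j+1}).
\]
No input lies between $t_{j+1}$ and $t_j$, so $\Phi$ is linear on the cone generated by $\omega_j$ and $w(s_j,t_{j+1})$. It follows that
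\[
\Gamma_{\omega_j}=\R a_{\omega_j}+\R_+s_j\Phi(w(s_j,t_{j+1})).
\]
Since $s_j\kappa_{t_{j+1}}=-f_{j+1}$, formula \eqref{eq:neuron} gives the second condition in \eqref{eq:chain}.

Consider a linear relation among the vectors $a_w$, and inspect the coefficients of the basis vectors $\kappa_c$. Only $w(1,0)$, $w(-1,0)$ and $\omega_1$ can occur, and the first two must have equal coefficients. This leaves a relation between $t$ and $t-\sqrt3$, which is trivial. So the $a_w$ are linearly independent.

By \eqref{eq:signs}, the values of $-s_k\bar p$ at the consecutive inputs $t_{k+2}<t_{k+1}<t_k$ are zero, negative and positive. Its coefficient on $\kappa_{t_{k+1}}$ is therefore positive. Equivalently, $-\bar p$ has a negative coefficient on $f_{k+1}$. This is \eqref{eq:push} with $z=0$.

\emph{Step 4: higher dimensions.}
Embed the construction in the first two coordinates of $\R^d$. The $N$ step functions $t\mapsto\mathbf 1_{s(t-b)>0}$, for $w(s,b)\in W$, are linearly independent away from their jumps. Choose $t'_1,\dots,t'_N$ away from the jumps so that their evaluation matrix is invertible. Add the $N(d-2)$ inputs
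\[
t'_ie_1+e_2+e_l,\qquad 1\le i\le N,\quad3\le l\le d,
\]
and extend $\bar p$ by zero. There are now $k+Nd$ inputs.

The function $\eta_{\bar p}$ depends only on the first two coordinates. Its contact points are unchanged, those in $W$ remain interior, and each $T_w$ is replaced by $T_w\times\R^{d-2}$. Taking $u=e_l$ in \eqref{eq:interior} shows that $\sum_{w\in W}\Gamma_w$ contains all vectors supported on the new inputs. Modulo these vectors, $\bar p$, the $a_w$ and the $\Gamma_w$ are unchanged. Hence $\dim V=Nd$, and all the hypotheses of Lemma \ref{lem:chain} persist.
\end{proof}

\begin{remark}
Theorems \ref{thm:uniform} and \ref{thm:extremal} show that the worst exponent under (I) and (R) is exactly $\theta_{n-Nd}$, for $N,d\ge2$ and $n>Nd$. Without these conditions, the largest depth for $n\ge5$ inputs in any dimension $d\ge2$ lies between $n-4$ and $n-2$. We do not determine it exactly, but the worst exponent is $\frac12+\Theta(2^{-n})$.
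\end{remark}

\begin{remark}
The slow rate is also visible in the predictions. For $N=d=2$,
\[
\sup_{|t|\le3}|F_{\mu_{\lambda,0}}(t,1)-t|\asymp\lambda^{\theta_{n-4}}.
\]
The upper bound follows from the flat norm estimate. For the lower bound, the neurons near $\omega_1$ have a common sign and total mass $M_1-M_2\asymp\lambda^{\theta_{n-4}}$. Their kinks tend to $\sqrt3$, and all other kinks stay away from this point. A second difference centered at $\sqrt3$, with a small fixed step, therefore has this order.
\end{remark}

\subsection{Slow rates on random inputs}

The inputs in Theorem \ref{thm:extremal} satisfy exact algebraic relations. In dimension at least three, the required relations can be imposed on the neurons instead.

\begin{theorem}[Slow rates on all large samples]\label{thm:random}
Let $d\ge3$. Let $(x^j)_{j\ge1}$ be a sequence in $\R^d$ such that any three terms are linearly independent, and every ray from the origin in some open half-space contains a nonzero accumulation point. Fix $k\ge1$ and $\alpha>0$.

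For every sufficiently large $n$, there are a measure $\mu_0$ with $k+2$ neurons and a vector $z\in\R^n$ with $|z|\le\alpha$ such that the following holds. For the inputs $x^1,\dots,x^n$ and labels $y=K\mu_0$, we have $\cS=\{\mu_0\}$ and
\[
\|\mu_{\lambda,\lambda z}-\mu_0\|_\flat\asymp\lambda^{\theta_k}\qquad(\lambda\to0).
\]
\end{theorem}

The hypotheses hold almost surely for independent samples from a positive density on $\R^d$, on $\Sph$, or on the hyperplane $\{x_d=1\}$.

\begin{proof}
After a rotation, the half-space is $\{x_2>0\}$. We identify $\R^2$ with the first two coordinates. Put $s_j=(-1)^j$ and $w_j^*=w(s_j,j)$ for $0\le j\le k$.

\emph{Step 1: a model certificate that survives perturbation.}
Apply Lemma \ref{lem:planar} with $\beta=\frac12$. Choose $\chi$ equal to $s_j$ times the tangent of $\phi_{1/2}$ at $j$ on a small interval around each $j\in\{0,\dots,k\}$. Let it descend affinely to zero within a slightly larger interval on which this tangent is positive. Let it vanish on the rest of $[-1,k+1]$, and pass monotonically to its prescribed limits outside. This gives finitely many \emph{model inputs}, with weights $p^*$ whose contact points are exactly the $w_j^*$. They are interior and have signs $s_j$.

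For each $0\le i\le k+1$, add a group of $d$ linearly independent model inputs close to $(i-\frac12,1,0,\dots,0)$, with weight zero. The activation patterns of groups $j$ and $j+1$ on $w_0^*,\dots,w_k^*$ differ only at $w_j^*$. Hence the linear map
\[
J:p\longmapsto(\nabla\eta_p(w_j^*))_{j=0}^k\in(\R^d)^{k+1}
\]
is onto. Rescaling each model input by a positive factor, and its weight inversely, we may assume that all model inputs are accumulation points of the sequence.

Choose disjoint closed balls $B_j$ about the $w_j^*$ that miss the hyperplanes of the model inputs. Outside their interiors, $|\eta_{p^*}|$ is bounded on the sphere by a constant less than $1$. By surjectivity of $J$ and continuity, there is $\delta>0$, smaller than the radii, with the following property. Suppose that the model inputs are moved by less than $\delta$, and that $w_j$ are unit vectors with $|w_j-w_j^*|<\delta$. Then the hyperplanes still miss the balls, $J$ remains onto, and there are weights $p$ with $|p|\le|p^*|+1$ such that
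\begin{equation}\label{eq:model}
\eta_p=s_j\ip{w_j}\cdot\ \text{ on }B_j,\qquad
|\eta_p|<1\ \text{ on }\Sph\setminus\bigcup_jB_j .
\end{equation}

\emph{Step 2: selecting inputs from the sample.}
Define $g_0=(0,1)$ and $g_{j+1}=g_j+(j,1)$ in $\R^2$. For small $\varepsilon>0$, the vectors $e_3+\varepsilon g_j$, $0\le j\le k+1$, lie in the half-space and have three properties. Consecutive ones are linearly independent. They have positive inner product. The orthogonal complement of those with indices $j$ and $j+1$ contains a unit vector at distance less than $\delta$ from $w_j^*$, namely the normalization of $w_j^*-\varepsilon\ip{w_j^*}{g_j}e_3$.

These properties are open and invariant under positive rescaling. We can therefore choose distinct terms $\hat x_0,\dots,\hat x_{k+1}$ of the sequence that have them. Among the remaining terms, choose $M$ disjoint copies of the model, each perturbed by less than $\delta$, where $(|p^*|+1)/\sqrt M<\alpha$. Let $I$ be the index set of one copy. Fix any $n$ large enough to include all the chosen terms.

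No other input lies in $\spn\{\hat x_j,\hat x_{j+1}\}$. Hence there is a unit vector $w_j$ with $|w_j-w_j^*|<\delta$ that is orthogonal to $\hat x_j$ and $\hat x_{j+1}$, and to none of the other $n-2$ inputs. Average the weights in \eqref{eq:model} over the $M$ copies, giving weight zero to all other inputs. We obtain $p^\circ\in\cC$ with $|p^\circ|<\alpha$, whose contact points are exactly $w_0,\dots,w_k$. Choose balls $B_j'\subset B_j$ about $w_j$ that meet no input hyperplane except $\hat x_j^\perp$ and $\hat x_{j+1}^\perp$.

\emph{Step 3: splitting the contact points.}
Put $v_j=\tau\vartheta^j\hat x_j$, where $\vartheta>0$ is fixed so small that $\ip{v_j-v_{j+1}}{v_{j+1}}>0$, and $\tau>0$ will be small. The equations
\[
\ip{\hat w_j}{v_{j+1}}=-\ip{v_j-v_{j+1}}{v_{j+1}},\qquad
\ip{\hat w_j}{v_j-v_{j+1}}=-\tfrac12|v_j-v_{j+1}|^2
\]
prescribe the component of $\hat w_j$ in $\spn\{\hat x_j,\hat x_{j+1}\}$, and this component is $O(\tau)$. Adding a positive multiple of $w_j$ gives a unit solution $\hat w_j=w_j+O(\tau)$. Let $\omega_j=\hat w_j+v_j-v_{j+1}$. Then
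\begin{equation}\label{eq:split}
|\omega_j|=1,\quad\ip{\omega_j}{v_j}>0,\quad\ip{\omega_j}{v_{j+1}}=0,\quad
\ip{\hat w_j}{v_j}<0,\quad\ip{\hat w_j}{v_{j+1}}<0 .
\end{equation}
Give $\hat x_j$ the weight $(-1)^j\tau\vartheta^j$. By surjectivity of $J$, we can correct the weights on $I$ to obtain $\bar p=p^\circ+O(\tau)$ with
\begin{equation}\label{eq:cap}
s_j\eta_{\bar p}=\ip{\hat w_j}\cdot+\sigma(\ip{v_j}\cdot)-\sigma(\ip{v_{j+1}}\cdot)\qquad\text{on }B_j' .
\end{equation}
Since $\sigma(a)-\sigma(b)\le\max\{0,a-b\}$, the right-hand side is at most $\max\{\ip{\hat w_j}\cdot,\ip{\omega_j}\cdot\}$. By \eqref{eq:split} it equals $1$ at $\hat w_j$ and $\omega_j$. On the sphere outside the balls $B_j'$, we have $|\eta_{\bar p}|<1$ for small $\tau$. Thus $\bar p\in\cC$, and its contact points are exactly $\hat w_j$ and $\omega_j$, $0\le j\le k$, with signs $s_j$.

\emph{Step 4: the cones.}
Let $f_j\in\R^n$ be $(-1)^j$ times the coordinate vector of the input $\hat x_j$. The points $\hat w_j$ are interior, so $U=\sum_j\Gamma_{\hat w_j}$ is a subspace. Parametrize it by $(u_0,\dots,u_k)\in(\R^d)^{k+1}$ using \eqref{eq:interior}. On the coordinates in $I$ this parametrization is the transpose of $J$, which is injective. Therefore the sum defining $U$ is direct, and $f_0,\dots,f_{k+1}$ are linearly independent modulo $U$.

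By \eqref{eq:cap}, $\psi_{\omega_j}(u)=\sigma(-\ip{v_{j+1}}u)$, so $T_{\omega_j}=\{u:\ip u{\hat x_{j+1}}\ge0\}$. The activation patterns of $\omega_j$ and $\hat w_j$ agree on all inputs other than $\hat x_j$ and $\hat x_{j+1}$. Consequently,
\[
L_{\omega_j}(u)\in U+\ip u{\hat x_j}f_j-\ip u{\hat x_{j+1}}f_{j+1}\qquad(u\in T_{\omega_j}).
\]
Since $\hat x_j$ and $\hat x_{j+1}$ are independent, this gives
\[
a_{\omega_j}\in U+(0,\infty)f_j,\qquad U+\Gamma_{\omega_j}=U+\R f_j-\R_+f_{j+1}\qquad(0\le j\le k).
\]
In particular, all the vectors $a_{\hat w_j}$ and $a_{\omega_j}$ are linearly independent.

Take $W=\{\hat w_0,\dots,\hat w_k,\omega_0\}$. The hypotheses of Lemma \ref{lem:chain} hold with $V=U+\spn\{f_0,f_1\}$. The vector $z=\bar p-\tau f_{k+1}$ satisfies \eqref{eq:push}, and $|z|\le\alpha$ for small $\tau$. Hence $k(z)=k$, and Theorem \ref{thm:exact} completes the proof.
\end{proof}

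\end{document}
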